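\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[onehalfspacing]{setspace}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}

\begin{document}

\title{Herd Immunity to Bad Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
People who control for different variables can sustain one another's belief that a useless action works. How many of them must be educated before the rest stop making this mistake? I answer this question in Spiegler's model of behavioral causal inference, where educated agents affect the others only through the data they generate. When agents condition on all their controls, the critical share is $\min\{1,(w-1)(1-c)^2/4c\}$. Here $c$ is the cost of the action, and $w$ is the largest number of pairwise non-nested control sets. For every educated share, I also obtain the tight upper bound on the welfare loss across all type spaces. When agents can adjust for variables they do not observe, a single type added to an ordered population can defeat any educated share. Finally, the smallest intervention that immunizes a diverse population induces some people to take the useless action.
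\end{abstract}

\section{Introduction}

Suppose that a costly remedy has no effect, and that a health authority can convince part of the population of this. The others go on evaluating the remedy from observational data, each with his own control variables. They do not know who has been educated, and they imitate nobody. Nevertheless, their data changes: it now includes people who skipped the remedy and did well. Can this be enough to make everyone abandon the remedy?

Spiegler (2023, 2025) provides a model in which to ask this question. Decision makers (DMs) estimate the effect of an action from data generated by other DMs. With common preferences, his results are all-or-nothing. If the DMs' control sets are suitably ordered, nobody errs in equilibrium. Otherwise, almost everybody may err. In an example about a pandemic, he also observes that sophisticated DMs benefit naive ones, so that education has a multiplier effect. I ask whether this externality can eliminate errors altogether, in every environment, and how many educated DMs that takes. I refer to these DMs as \emph{experts}.\bigskip

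\noindent\textit{Example 1.1}

\noindent The action $a=1$ costs $\frac12$. The outcome is $y=x_1x_2$, where $(x_1,x_2)$ equals $(1,1)$, $(1,0)$ and $(0,1)$ with probabilities $\frac37$, $\frac27$ and $\frac27$. Experts form a share $s$ of the population and play $a=0$. The remaining DMs are split equally between two types. Type $i$ observes and controls for $x_i$ alone.

Suppose that type $i$ plays $a=x_i$. At $x_i=0$ he estimates a zero effect. At $x_i=1$ his estimate is
\[
p(y=1\mid a=1,x_i=1)-p(y=1\mid a=0,x_i=1)=\frac34-\frac{3s}{1+4s}.
\]
This exceeds the cost whenever $s<\frac18$. For any such $s$ we have an equilibrium in which more than $\frac58$ of the population errs. Proposition \ref{simple} will show that once $s>\frac18$, nobody errs in any equilibrium. This holds for every distribution of $(x_1,x_2,y)$ and every split between the two types. $\square$\bigskip

Section 3 finds the critical share of experts for every space of \emph{simple} types, who condition on all the variables they control for. It is
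\[
s^*=\min\left\{1,\ (w-1)\frac{(1-c)^2}{4c}\right\},
\]
where $c$ is the cost of the action and $w$ is the \emph{width} of the family of control sets, i.e., the largest number of pairwise non-nested sets in it. Spiegler's dichotomy distinguishes $w=1$ from $w\geq2$. With experts, width measures the degree of horizontal differentiation, and nothing else about the type space matters. At $c=\frac12$, two nested families of types, however long, are protected by any expert share above $\frac18$. Nine non-nested types are protected by no share short of everyone.

DMs who adjust for variables without observing them behave very differently. I bound their threshold by the spectral radius of a graph that records who confounds whom. I then show that adding one type to an ordered population can raise the threshold from zero to one.

Section 4 considers the case in which errors survive. For every $s$, I derive the tight upper bound on the error probability across all type spaces. Near $s=0$ the bound is $1-s/(1-c)+o(s)$, so the worst-case multiplier of education is $1/(1-c)$. Section 5 allows the authority to promote the useless action as well. This reduces the required intervention exactly when $w>(1+c)/(1-c)$.

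\section{A Model}

I use the homogeneous-preference model of Spiegler (2023, Section 3) and add experts to it.\footnote{References to Spiegler's sections and propositions follow the May 2023 arXiv version.} A DM chooses $a\in\{0,1\}$ and receives $y-ca$, where $y\in\{0,1\}$ and $c\in(0,1)$. There are exogenous variables $x=(x_1,\dots,x_K)$. An \emph{environment} specifies a finite set of values for each variable and a distribution $p(x,y)$. The action has no effect: $y\perp a\mid x$. Statements about $x$ always refer to its support.

A share $s\in(0,1)$ of DMs are experts, who play $a=0$. The remaining share $\theta=1-s$ are \emph{lay} DMs. Their types form a finite set $N$. Type $i$ conditions on the variables in $C_i$ and controls for those in $D_i$, where $C_i\subseteq D_i\subseteq\{1,\dots,K\}$. He is \emph{simple} if $C_i=D_i$. His population share is $\lambda_i\geq0$, with $\sum_i\lambda_i=\theta$. A DM's type, including whether he is an expert, is independent of $(x,y)$.

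Type $i$ plays $a=1$ with probability $\sigma_i(x)$, which depends only on $x_{C_i}$. Write
\[
u_i(x)=\lambda_i\sigma_i(x),\qquad e(x)=\sum_{i\in N}u_i(x)=p(a=1\mid x).
\]
Thus $e$ is the propensity score, and $e\leq\theta$.

A \emph{cell} of type $i$ is a positive-probability event that fixes $x_{C_i}$. A \emph{stratum} is one that fixes $x_{D_i}$. The \emph{contrast} in a stratum $Z$ is
\[
d(Z)=p(y=1\mid a=1,Z)-p(y=1\mid a=0,Z).
\]
In a cell $B$, type $i$ estimates the effect of the action by averaging over his strata:
\[
\Delta_i(B)=\sum_{Z\subseteq B}p(Z\mid B)\,d(Z).
\]

\begin{definition}
A profile of fully mixed lay strategies is an $\varepsilon$-equilibrium if, in every cell $B$ of every type $i$, $\sigma_i>\varepsilon$ implies $\Delta_i(B)\geq c$, and $1-\sigma_i>\varepsilon$ implies $\Delta_i(B)\leq c$. An equilibrium is a limit of $\varepsilon$-equilibria as $\varepsilon\to0$.
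\end{definition}

The welfare loss is $c\Pr(a=1)$. An equilibrium with no loss always exists, because trembles that are independent of $x$ make every contrast zero. Say that \emph{errors are possible} at $s$ if some environment and some lay shares admit an equilibrium with $\Pr(a=1)>0$.

\begin{definition}
The immunity threshold $s^*$ of a type space is the supremum of the shares $s\in(0,1)$ at which errors are possible. If there are none, $s^*=0$.
\end{definition}

The following lemma is all that I need to know about trembles.

\begin{lemma}\label{trembles}
(i) In equilibrium, if $u_i>0$ on a cell $B$ of type $i$, then $0<e<1$ on $B$ and $\Delta_i(B)\geq c$.

(ii) Fix pure strategies for the types with positive shares. Suppose that for each such type, $\Delta_i>c$ in every cell where he plays $1$, and $y$ is constant on every stratum where he plays $0$. Then these strategies are part of an equilibrium.
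\end{lemma}

\begin{proof}
(i) On $B$ we have $u_i\leq e\leq\theta$. Hence $\Delta_i(B)$ is well defined and continuous at the equilibrium profile. It is at least $c$ far enough along the approximating sequence.

(ii) Let these types tremble with probability $\varepsilon$. For small $\varepsilon$ the strict inequalities persist, and in the other cells $\Delta_i=0$. Types with zero share do not affect the data. Let them put probability $1-\varepsilon$ on a best reply, and pass to a convergent subsequence.
\end{proof}

\noindent\textit{Comment: Who are the experts?} They may have been told the truth. They may also be DMs who control for all $K$ variables and therefore estimate a zero effect. In either case, their records are pooled with everyone else's.

\section{Analysis: The Immunity Threshold}

Throughout the paper, denote
\[
\kappa=\frac{4c}{(1-c)^2}.
\]
Consider a stratum in which $y=1$ has probability $q$. If the propensity is $h$ when $y=1$ and $\ell$ when $y=0$, the contrast is
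\[
\delta(q,h,\ell)=\frac{qh}{qh+(1-q)\ell}-\frac{q(1-h)}{q(1-h)+(1-q)(1-\ell)}.
\]
The next lemma says how much the propensity must vary in order to mislead a DM. It is the classical relation between a difference in proportions and an odds ratio, which underlies Yule's (1912) coefficient of colligation.

\begin{lemma}\label{yule}
Let $0<\ell\leq h<1$. If $\ell\leq e\leq h$ on a stratum $Z$ and $d(Z)\geq c$, then
\begin{equation}\label{odds}
\frac{h-\ell}{\ell(1-h)}\geq\kappa.
\end{equation}
Conversely, if (\ref{odds}) holds strictly, then $\delta(q,h,\ell)>c$ for some $q\in(0,1)$.
\end{lemma}

\begin{proof}
Let $r_a=p(y=1\mid a,Z)$ and $d=r_1-r_0>0$. Since $y$ is not constant on $Z$ and $0<e<1$, both $r_0$ and $r_1$ lie in $(0,1)$. Since $y\perp a\mid x$, each probability $p(a=1\mid y,Z)$ is an average of $e$ and lies in $[\ell,h]$. The odds ratio between $a$ and $y$ therefore satisfies
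\[
\frac{r_1(1-r_0)}{r_0(1-r_1)}\leq\frac{h(1-\ell)}{\ell(1-h)}.
\]
Subtract $1$ from both sides. As $r_0+(1-r_1)=1-d$, we obtain
\[
\frac{4d}{(1-d)^2}\leq\frac{d}{r_0(1-r_1)}\leq\frac{h-\ell}{\ell(1-h)}.
\]
The left-hand side increases in $d$, which gives (\ref{odds}). For the converse, take the propensities $h$ and $\ell$ that define $\delta$, and choose $q$ such that $q^2h(1-h)=(1-q)^2\ell(1-\ell)$. Then $r_0=1-r_1$, and both inequalities in the last display are equalities.
\end{proof}

Say that type $j$ \emph{confounds} type $i$ if $C_j\not\subseteq D_i$. In Spiegler's notation, this means that $iPj$ fails. A \emph{clique} is a set of types in which every member confounds every other member. The following construction supplies the lower bounds in Propositions \ref{simple}, \ref{loss} and \ref{promote}.

\begin{lemma}\label{clique}
Suppose that $N$ contains a clique $Q$ of size $m\geq2$. Let $k\in\{1,\dots,m-1\}$, $q\in(0,1)$ and $\ell=\theta k/m$. If $\delta(q,\theta,\ell)>c$, then some environment and lay shares admit an equilibrium with
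\[
\Pr(a=1)=\left[\frac q\theta+\frac{1-q}{\ell}\right]^{-1}.
\]
\end{lemma}

\begin{proof}
Give each member of $Q$ the share $\theta/m$. Let $p(y=1)=\pi$, where $\pi$ solves $q=\pi/[\pi+(1-\pi)k/m]$. Define bits $b=(b_j)_{j\in Q}$ as follows. When $y=1$, they all equal $1$. When $y=0$, exactly $k$ of them, chosen uniformly, equal $1$.

I now encode these bits in $x$ so that each type learns only his own. The device is standard in secret sharing (Ito et al. (1989)). For each $j\in Q$, draw bits $(\xi_{jv})_{v\in C_j}$ uniformly among those whose sum modulo $2$ is $b_j$. Given $(b,y)$, these draws are independent across $j$. Let $x_v$ be the list of the bits $\xi_{jv}$ for which $v\in C_j$.

Type $i$ can compute $b_i$ from $x_{C_i}$. For $j\neq i$, $x_{D_i}$ omits at least one of the bits that encode $b_j$. The remaining ones are uniform whatever the value of $b_j$. Hence $x_{D_i}\perp(b,y)\mid b_i$.

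Let type $i$ play $a=b_i$. Then $e=\theta$ when $y=1$, and $e=\ell$ when $y=0$. In each stratum with $b_i=1$, the probability of $y=1$ is $q$, so the contrast is $\delta(q,\theta,\ell)>c$. In each stratum with $b_i=0$, we have $y=0$. By Lemma \ref{trembles}, this is an equilibrium. Its error probability is $\pi\theta+(1-\pi)\ell$, which equals the stated expression by the choice of $\pi$.
\end{proof}

Let $w$ be the largest number of types whose sets $C_i$ are pairwise incomparable under inclusion. Dilworth's (1950) theorem states that a finite partially ordered set can be partitioned into as many chains as there are elements in its largest antichain. Thus $N$ can be partitioned into $w$ classes, within each of which the sets $C_i$ are nested.

\begin{proposition}\label{simple}
Suppose that all types are simple. If $\kappa s>w-1$, then $\Pr(a=1)=0$ in every equilibrium, for all environments and lay shares. If $\kappa s<w-1$, then some environment and lay shares admit an equilibrium with $\Pr(a=1)>\theta/w$. In particular,
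\[
s^*=\min\left\{1,\ (w-1)\frac{(1-c)^2}{4c}\right\}.
\]
\end{proposition}

\begin{proof}
Take an equilibrium with errors. Let $h=\max_xe(x)>0$, attained at $x^*$. One of the $w$ classes contributes at least $h/w$ to $e(x^*)$. Among its members with $u_i(x^*)>0$, choose one whose set $C_i$ is largest. Let $B$ be his cell containing $x^*$.

Every member $j$ of this class with $u_j(x^*)>0$ has $C_j\subseteq C_i$, so $u_j$ is constant on $B$. Therefore $h/w\leq e\leq h$ throughout $B$. By Lemma \ref{trembles}, some stratum in $B$ has contrast at least $c$. Lemma \ref{yule} then gives
\[
\kappa\leq\frac{h-h/w}{(h/w)(1-h)}=\frac{w-1}{1-h}\leq\frac{w-1}{s}.
\]
This proves the first claim. The argument does not use simplicity.

Now let $\kappa s<w-1$. Simple types with pairwise incomparable sets form a clique. For $h=\theta$ and $\ell=\theta/w$, the left-hand side of (\ref{odds}) is $(w-1)/s>\kappa$. Choose $q$ by Lemma \ref{yule}, and apply Lemma \ref{clique} with $m=w$ and $k=1$. The error probability is a weighted harmonic mean of $\theta$ and $\theta/w$, so it exceeds $\theta/w$.
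\end{proof}

The proof identifies two forces. Experts put a ceiling on the propensity, because they abstain even in the circumstances that look most favorable. Erring DMs put a floor under the propensity in their own data, because DMs with coarser information cannot vary their behavior within a finer cell. For some erring type, the floor is at least $1/w$ times the peak. With enough experts, the range between floor and ceiling is too narrow to generate a spurious effect of size $c$.

Note that when $0<s^*<1$, the worst-case error probability does not taper off as $s$ approaches the threshold. It drops from at least $(1-s^*)/w$ to zero.

I now turn to general types. Let $\omega$ be the size of the largest clique. Let $A$ be the matrix of the \emph{confounding graph}: $A_{ij}=1$ if $j$ confounds $i$, and $A_{ij}=0$ otherwise. Denote its spectral radius by $\rho$.

\begin{proposition}\label{general}
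For every type space,
\[
\min\left\{1,\frac{\omega-1}{\kappa}\right\}\leq s^*\leq\frac{\min\{w-1,\rho\}}{\kappa}.
\]
Moreover, $s^*=0$ if and only if the confounding graph has no directed cycle.\footnote{The graph has no cycle exactly when $P$ is complete and its strict part is acyclic. This is slightly weaker than the completeness and quasitransitivity in Spiegler's (2023) Propositions 1 and 2, and the latter proposition needs the weaker condition. For instance, let $C_i=\{i\}$, $D_1=\{1,2,3\}$, $D_2=\{2,3\}$ and $D_3=\{1,3\}$. Here $P$ is not quasitransitive, yet his induction shows successively that types 1, 2 and 3 never err.}
\end{proposition}

\begin{proof}
The bounds involving $\omega$ and $w$ follow from the two parts of the proof of Proposition \ref{simple}.

For the bound involving $\rho$, take an equilibrium with errors and let $U_i=\max_xu_i(x)$. Suppose that $U_i>0$. In a cell where $u_i=U_i$, type $i$ has a stratum $Z$ with $d(Z)\geq c$. On $Z$ we have $U_i\leq e\leq1-s$. Also, $u_j$ is constant on $Z$ unless $j$ confounds $i$, so $\max_Ze-\min_Ze\leq(AU)_i$. By Lemma \ref{yule}, $(AU)_i\geq\kappa sU_i$. This inequality is trivial when $U_i=0$. Hence $A^nU\geq(\kappa s)^nU$ for all $n$. Since $U$ is nonnegative and nonzero, $\rho\geq\kappa s$.

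If the graph has no cycle, then $\rho=0$ and so $s^*=0$. For the converse I adapt the construction in Spiegler's Proposition 2. Let $Q$ be the set of $m$ types on a cycle, each with share $\theta/m$. For each $i\in Q$, select a variable $v(i)\in C_j\setminus D_i$ for some $j\in Q$. Fix $\eta\in(0,1)$ with $(1-\eta)^2>c$. With probability $1-\eta$, all variables equal $1$ and $y=1$. Otherwise, draw $i\in Q$ uniformly, and let $x_{v(i)}=0$, all other variables equal $1$, and $y=0$. Each type in $Q$ plays $a=1$ exactly when all the variables he conditions on equal $1$.

Let $Z$ be type $i$'s stratum that contains $(1,\dots,1)$. Outside $Z$ we have $y=0$. Both $p(Z)$ and $p(y=1\mid a=1,Z)$ are at least $1-\eta$. The state with $x_{v(i)}=0$ belongs to $Z$, has probability at least $\eta/m$, and leads some member of $Q$ to play $0$. Hence $p(y=1\mid a=0,Z)\leq sm^2/(\eta\theta)$. For small $s$, it follows that $\Delta_i>c$ in the cell where $i$ plays $1$. Lemma \ref{trembles} now shows that errors are possible.
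\end{proof}

One might expect a type space that is almost ordered to be easy to protect. For simple types this is true. If $P$ becomes complete after one type is deleted, then $w\leq2$ and $s^*\leq(1-c)^2/4c$, regardless of the number of types. For general types it is false.

\begin{proposition}\label{outsider}
For every $c\in(0,1)$ there is a type space in which $P$ linearly orders all types but one, and yet errors are possible at every $s\in(0,1)$.
\end{proposition}

\begin{proof}
Choose an integer $M\geq4$ with $(1-3/M)^2>c$, and let $m=M^6$. The types are $0$, the integers $i=1,\dots,m$, and the pairs $(i,k)$ with $1\leq i\leq m$ and $1\leq k\leq M^{i-1}$.\medskip

\noindent\textbf{Step 1}: The environment.

\noindent There are states $U$, $V$ and $Y_{ik}$, each with mass $1$, in which $y=1$. There are states $G_0$, $G_i$ and $G_{ik}$, with masses $M$, $M^i$ and $M$ respectively, in which $y=0$. Probabilities are proportional to masses. The table assigns to each type $j$ a weight, a set of states $B_j$, and a two-state subset $Z_j$. Lay shares are proportional to weights.
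\[
\begin{array}{c|c|c|c}
j&\text{weight}&B_j&Z_j\\ \hline
0&1&\{U,V,G_0\}&\{V,G_0\}\\
i&M^{-i-1}&\{U,G_1,\dots,G_i\}\cup\{Y_{ik}:k\leq M^{i-1}\}&\{U,G_i\}\\
(i,k)&M^{-i-3}&\{V,Y_{ik},G_{ik}\}&\{Y_{ik},G_{ik}\}
\end{array}
\]
There are two variables for each type $j$. The variable $b_j$ is the indicator of $B_j$. The variable $\xi_j$ takes a single value on $Z_j$ and reveals the state outside $Z_j$.\medskip

\noindent\textbf{Step 2}: The type space.

\noindent List the types other than $0$, starting with $1,\dots,m$ and continuing with the pairs in any order. Every type $j$ conditions on $b_j$ alone and adjusts for $\xi_j$. If $j\neq0$, he also adjusts for $b_l$ for every $l$ that comes after him in the list. On $N\setminus\{0\}$, the relation $P$ is therefore the linear order given by the list.

By inspection of the table, $b_l$ is constant on $Z_j$ whenever $l$ comes after $j$. Hence type $j$'s strata are $Z_j$ and the single states outside $Z_j$.\medskip

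\noindent\textbf{Step 3}: The strategies $a=b_j$ form an equilibrium.

\noindent For each state in $Z_j$, multiply its mass by the total weight of the types who play $1$ there.
\begin{itemize}
\item For $j=0$, the product at $G_0$ is $M$. At $V$ it is at least $\sum_{i}M^{i-1}M^{-i-3}=M^2$.
\item For $j=i$, the product at $G_i$ is $M^i\sum_{l=i}^mM^{-l-1}\leq2/M$. At $U$ it is at least $1$.
\item For $j=(i,k)$, the product at $G_{ik}$ is $M^{-i-2}$. At $Y_{ik}$ it is at least $M^{-i-1}$.
\end{itemize}
In all three cases, $p(y=1\mid a=1,Z_j)\geq1-2/M$. Since $p(y=1\mid Z_j)\leq1/M<1-2/M$, we also have $p(y=1\mid a=0,Z_j)\leq1/M$. Thus $d(Z_j)\geq1-3/M$, whatever the value of $s$.

The mass of $B_j\setminus Z_j$ is at most $3/M$ times that of $Z_j$, and all strata other than $Z_j$ have constant $y$. Therefore $\Delta_j(B_j)\geq(1-3/M)^2>c$. Lemma \ref{trembles} completes the proof.
\end{proof}

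The construction exploits the fact that an adjusting DM acts on an entire cell, although his evidence may come from only one of its strata. Types $1,\dots,m$ all reuse the evidence that type $0$ creates at $U$, and each of them spreads the action to new states with $y=1$. The pair types collect this scattered evidence and concentrate it at $V$, where it misleads type $0$.

\section{Analysis: The Welfare Loss}

How much do experts achieve when they fall short of immunity? Mechanically, they lower the maximal error probability from $1$ to $1-s$. Equilibrium forces lower it further. For $\tau,r,d\in(0,1)$, define
\[
f_s(\tau,r)=\frac{\tau}{1-\tau}\left[1+\frac{sr\tau}{(1-r)(1-\theta\tau)}\right],\qquad F_s(d)=\min_{\tau r=d}f_s(\tau,r).
\]
The minimum is attained, because $f_s$ diverges at both ends of the curve $\tau r=d$. Set $F_s(d)=0$ for $d\leq0$.

\begin{proposition}\label{loss}
For every type space, environment and lay shares, every equilibrium satisfies
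\[
\Pr(a=1)\leq W(s,c):=\frac{1-s}{1+sF_s(c)}.
\]
The bound is tight. For fixed $s$ and $c$, every type space with a clique of size $m$ admits an environment, lay shares and an equilibrium with $\Pr(a=1)\geq W(s,c)-O(1/m)$. In particular, simple types suffice.
\end{proposition}

\begin{proof}
The idea is to bound the harmonic mean of the propensity in every cell where someone errs.\medskip

\noindent\textbf{Step 1}: If $e>0$ on a stratum $Z$ with contrast $d$, then
\begin{equation}\label{harmonic}
E[1/e\mid Z]\geq\frac{1+sF_s(d)}{\theta}.
\end{equation}
For $d\leq0$, this follows from $e\leq\theta$. Let $d>0$. Conditional on $Z$, denote $q=p(y=1)$, $\alpha=p(a=1)$, $r=p(y=1\mid a=1)$, $h=E[e\mid y=1]$ and $\ell=E[e\mid y=0]$. Let $\tau=d/r\in(0,1)$. By Bayes' rule, $h=\alpha r/q$, $\ell=\alpha(1-r)/(1-q)$ and $r-q=(1-\alpha)d$. By Jensen's inequality,
\begin{equation}\label{table}
E[1/e\mid Z]\geq\frac qh+\frac{1-q}{\ell}=\frac1\alpha\left[1+\frac{(1-\alpha)^2d^2}{r(1-r)}\right].
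\end{equation}
Since $h/(1-h)=\alpha/[(1-\alpha)(1-\tau)]$, the constraint $h\leq\theta$ is equivalent to
\[
\alpha\leq\bar\alpha:=\frac{\theta(1-\tau)}{1-\theta\tau}.
\]
The right-hand side of (\ref{table}) decreases in $\alpha$. At $\alpha=\bar\alpha$ it equals
\[
\frac1\theta\left[1+\frac{s\tau}{1-\tau}+\frac{s^2r\tau^2}{(1-\tau)(1-\theta\tau)(1-r)}\right]=\frac{1+sf_s(\tau,r)}{\theta}.
\]
This proves (\ref{harmonic}).\medskip

\noindent\textbf{Step 2}: There is $\eta\geq1$ such that for all $d<1$,
\begin{equation}\label{tangent}
F_s(d)\geq F_s(c)\left[1+\eta\left(\frac dc-1\right)\right].
\end{equation}
The function $f_s$ is a power series in $(\tau,r)$ with nonnegative coefficients. By H\"older's inequality, $\log f_s$ is convex in $(\log\tau,\log r)$. Minimizing subject to $\log\tau+\log r=\log d$ preserves convexity, so $\log F_s(d)$ is convex in $\log d$ for $d\in(0,1)$. Let $\eta$ be a subgradient at $\log c$.

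Every term of the series contains $\tau$. Hence $f_s(\mu\tau,r)\leq\mu f_s(\tau,r)$ for $\mu\in(0,1)$, and so $F_s(\mu d)\leq\mu F_s(d)$. This implies $\eta\geq1$. For $d>0$ we have $F_s(d)\geq F_s(c)(d/c)^\eta$, and Bernoulli's inequality gives (\ref{tangent}). For $d\leq0$, the right-hand side of (\ref{tangent}) is nonpositive.\medskip

\noindent\textbf{Step 3}: The upper bound.

\noindent Let $B$ be a cell of type $i$ on which $u_i>0$. By Lemma \ref{trembles}, $e>0$ on $B$ and the average contrast across its strata is at least $c$. Averaging (\ref{harmonic}) and (\ref{tangent}) over these strata gives $E[1/e\mid B]\geq1/W$. Since $u_i$ is constant on each cell, $E[u_i/e]\geq E[u_i]/W$, with the convention $0/0=0$. Summing over types,
\[
1\geq E\left[\frac{\sum_iu_i}{e}\right]\geq\frac{\sum_iE[u_i]}{W}=\frac{\Pr(a=1)}{W}.
\]

\noindent\textbf{Step 4}: Tightness.

\noindent Let $(\tau,r)$ attain $F_s(c)$, and take $\alpha=\bar\alpha$. Define $q=r-(1-\alpha)c$ and $\ell^*=\alpha(1-r)/(1-q)\in(0,\theta)$. The identities in Step 1 give
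\[
\delta(q,\theta,\ell^*)=c,\qquad\frac q\theta+\frac{1-q}{\ell^*}=\frac1W.
\]
For $m>\theta/\ell^*$, let $k$ be the largest integer for which $\ell=\theta k/m<\ell^*$. Then $1\leq k\leq m-1$. Since $\delta$ is strictly decreasing in its last argument, Lemma \ref{clique} applies. It yields an error probability of at least $W\ell/\ell^*\geq W[1-\theta/(m\ell^*)]$.
\end{proof}

The bound is easy to interpret at both ends. First, $f_s\geq c/(1-c)$ on the curve $\tau r=c$. This value is approached by letting $s\to0$ and then $r\to1$. Hence
\[
W(s,c)=1-\frac{s}{1-c}+o(s).
\]
Initially, therefore, each expert removes his own error and $c/(1-c)$ errors by others from the worst case.

Second, $f_s$ increases in $s$, so the worst-case error rate \emph{among lay DMs}, $W/\theta$, is strictly decreasing in $s$. However, it does not vanish. Extend the definitions of $f_s$ and $F_s$ to $s=1$, and note that $sf_1\leq f_s\leq f_1$. On the curve $\tau r=c$, substituting $\beta=1-r+c$ gives $f_1=c\beta/[(1-\beta)(\beta-c)]$, which is minimized at $\beta=\sqrt c$. Thus
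\[
\lim_{s\to1}\frac{W(s,c)}{1-s}=\frac{(1-\sqrt c)^2}{(1-\sqrt c)^2+c}.
\]
At $c=\frac12$, about $14.6$ percent of the decisions of a sufficiently diverse lay minority can be wrong, however small that minority is.

\section{Promoting the Wrong Action}

Experts supply observations of $a=0$ that are unrelated to circumstances. They supply no such observations of $a=1$, and this is why errors can survive among a small lay minority. Suppose, then, that the authority can also recruit a share $z\geq0$ of \emph{adopters}, who always play $a=1$ and whose identity is independent of $(x,y)$. The lay share becomes $\theta=1-s-z>0$, with $s>0$, and the propensity is $e=z+\sum_iu_i$. Say that $(s,z)$ \emph{immunizes} the population if no lay DM errs in any equilibrium, for all environments and lay shares.

\begin{proposition}\label{promote}
Suppose that all types are simple and $w\geq2$. The pair $(s,z)$ immunizes the population if
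\begin{equation}\label{mix}
\kappa s(\theta+wz)>(w-1)\theta,
\end{equation}
and fails to do so if the reverse strict inequality holds. The infimum of $s+z$ over immunizing pairs is
\[
\begin{cases}
(w-1)\dfrac{(1-c)^2}{4c}&\text{if }w\leq\dfrac{1+c}{1-c},\\[10pt]
1-\dfrac{cw}{w-1}&\text{if }w>\dfrac{1+c}{1-c}.
\end{cases}
\]
In the first case it is approached with experts alone. In the second it is approached as $s\to\frac{1-c}{2}$ and $z\to\frac{1-c}{2}-\frac{c}{w-1}>0$.
\end{proposition}

\begin{proof}
Suppose that some lay DM errs, and let $H=\max_x\sum_iu_i(x)\in(0,\theta]$. The argument for Proposition \ref{simple} yields a stratum with contrast at least $c$ on which $z+H/w\leq e\leq z+H$. By Lemma \ref{yule},
\[
\kappa\leq\frac{(w-1)H}{(H+wz)(1-z-H)}\leq\frac{(w-1)\theta}{(\theta+wz)s}.
\]
This contradicts (\ref{mix}). Conversely, the construction in Lemma \ref{clique} with $m=w$ and $k=1$ now generates the propensities $h=z+\theta$ and $\ell=z+\theta/w$. When (\ref{mix}) is strictly reversed, they satisfy (\ref{odds}) strictly. For a suitable $q$, the construction is then an equilibrium with lay errors.

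It remains to minimize $T=s+z=1-\theta$. Suppose first that $w\leq(1+c)/(1-c)$. Then $w^2-1\leq\kappa$, so $(w-1)/\kappa\leq1/(w+1)$. Fix $T<(w-1)/\kappa$. The expression $s[\theta+w(T-s)]$ increases in $s$ on $[0,T]$, because its derivative is at least $1-(w+1)T>0$. The left-hand side of (\ref{mix}) is therefore at most $\kappa T\theta<(w-1)\theta$, and immunity fails. On the other hand, $z=0$ and any $s>(w-1)/\kappa$ satisfy (\ref{mix}).

Now suppose that $w>(1+c)/(1-c)$, and write $\psi=\theta(w-1)/w$. Condition (\ref{mix}) becomes $\kappa s(1-\psi-s)>\psi$. Its left-hand side is at most $\kappa(1-\psi)^2/4$, which is smaller than $\psi$ when $\psi>c$. Thus immunity fails when $T<1-cw/(w-1)$. For any $\psi\in(0,c)$, the shares
\[
s=\frac{1-\psi}{2},\qquad z=\frac{1-\psi}{2}-\frac{\psi}{w-1}>0
\]
satisfy (\ref{mix}). Letting $\psi\to c$ completes the proof.
\end{proof}

For example, let $c=\frac12$ and $w=10$. Experts alone cannot immunize this population. Yet a total share slightly above $\frac49$ can, if about $\frac14$ of the population are experts and about $\frac7{36}$ are adopters. The sufficiency of (\ref{mix}) does not rely on simplicity, and $s=z=(1-c)/2$ satisfies it for every $w$. Hence every type space is immunized when a share $1-c$ of the population decides by a fair coin. Of course, adopters bear the cost $c$. The proposition minimizes the number of people the authority must reach, rather than the total loss.

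\section{Relation to Other Work}

The closest work is Spiegler (2023, 2025). The model, the relation $P$, the protection of ordered populations and the idea of mutually sustained confounding are his. So is the observation that education has a multiplier effect, which he makes for a particular environment with one naive type. What I add is the immunity threshold, its dependence on width and on adjustment, and the tight loss bound as a function of the expert share. The equilibrium concept belongs to the frameworks of Spiegler (2016) and Esponda and Pouzo (2016). Ambuehl et al. (2026) survey the surrounding literature.

The interaction between sophisticated and naive agents is an old subject (Haltiwanger and Waldman (1985)). In Jehiel (2018), rational investors aggravate the selection bias of naive ones. The externality is beneficial here because the correct action does not depend on circumstances.

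Bounding spurious effects by the variation in treatment odds is the basic step of sensitivity analysis (Rosenbaum (1987)). In that literature, the analyst postulates the size of the variation. Here it is generated by the same DMs whom it misleads, and equilibrium determines how large it can be. The role of $\rho$ in Proposition \ref{general} parallels the basic reproduction number of Diekmann et al. (1990). A recent preprint, \emph{Herd Immunity and Learning Externalities in Markets of Shared Foundation Models} (2026), uses the same epidemiological analogy for a different question: how many firms must be corrected to stabilize a market of shared learning models.

\section{Conclusion}

Educating part of a population can eliminate causal errors among the rest, purely by changing the data they see. When DMs condition on all their controls, the required share depends only on the cost of the action and the width of the family of control sets. When that width is large, education alone leaves room for errors, and the authority must also generate unconfounded observations of the action it wishes to discourage.

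The analysis leaves several questions open. For non-simple types I have bounds on $s^*$ rather than a formula, and Proposition \ref{outsider} shows that cliques do not determine it. The loss bound is tight across type spaces, but I have not found the exact worst case for each finite width below its threshold. Finally, I have assumed common preferences. If tastes vary and are correlated with outcomes, experts who follow their tastes become a source of confounding themselves.

\end{document}
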